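# Lossless and Nearly Lossless Feedback Planning with Matched State-Dependent Uncertainties

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite-horizon planning for linear systems whose uncertain inputs obey quadratic inequalities of arbitrary rank, evaluated at the realized state and control. The uncertainties are matched, the state is measured exactly, and the feedback corrections are unconstrained. For an ellipsoidal terminal zone, we compare one semidefinite program with all causal nonlinear policies. With one uncertainty channel per step there is no loss. With $n_c\ge2$ channels, the loss in uncertainty level is at most $\min\{\sqrt{n_c},2\sqrt{e\ln n_c}\}$, whatever the horizon, the state dimension and the ranks. The order $\sqrt{\ln n_c}$ is sharp for this program. We then treat arbitrary compact convex zones, for a single input, a rank-2 multiplier and an invertible system matrix. Each step of dynamic programming is a partial Steiner symmetrization, which gives the exact volume of the capture region. For controllable time-invariant plants satisfying a zero-location condition and a generic angle condition, the rescaled region converges to an ellipsoid that depends on the zone only through its volume.

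## I. Introduction

A quadratic inequality (QI) can bound an uncertain input by a function of the current state and control. Each disturbance then affects how large the later ones may be. Spada and Açıkmeşe [1] keep this dependence in a planning problem with scalar channels and a feedback gain fixed in advance. Their formulation has one block for every sign pattern of the channels, so its size is exponential in the horizon. They leave multipliers of arbitrary rank to future work.

The usual tractable alternative combines ellipsoidal funnels, linear feedback and the S-procedure [2]–[4]. Each of these three choices restricts the design, so the failure of a funnel program need not mean that the maneuver is impossible. The S-procedure is known to be lossless for energy-bounded operators with memory [5], but these form a larger class than pointwise QIs. Linear feedback suffices for one norm-bounded block if a quadratic Lyapunov function is required [6]. Without that requirement, nonlinear feedback can do better under time-varying uncertainty [7].

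Several exact results are close to ours. For matched uncertainty with a state-dependent bound, the one-step min-max control of a given quadratic function is linear [8]. For a single input with uncertain gain, the quadratic stabilizability threshold is known [9], [10], and scalar plants have been solved over all causal policies [11]. For additive disturbances, affine policies are optimal in a class of scalar problems [12], and [13] studies the min-max quadratic problem with stagewise bounds.

In this paper we determine how much the three restrictions cost together when the uncertainty is matched. The benchmark is the best causal policy, which may be nonlinear and have memory.

- For an ellipsoidal zone and multipliers of any rank, a funnel program is lossless for one channel per step. For $n_c$ channels it loses $O(\sqrt{\ln n_c})$ in uncertainty level (Theorem III.4). This order is sharp, and without matching no horizon-independent factor exists (Sec. IV).
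- For one channel with a strict feedthrough bound, the planning problem equals a semidefinite program (SDP) of size linear in the horizon (Theorem III.6).
- For one input, one scalar channel and an invertible system matrix, we compute the volume of the capture region of any compact convex zone (Theorem III.8). For time-invariant plants satisfying Assumption III.1, the region becomes an ellipsoid as the horizon grows. Affine feedback then loses, in captured ellipsoid volume, exactly the ratio between the volumes of the zone and of its largest inscribed ellipsoid (Theorem III.10).

As in the example of [1], control bounds apply to the nominal plan only. Unlike that example, we optimize the feedback and measure the state exactly, so navigation errors are not covered.

The first result is proved by rounding a dual SDP solution, step by step, into a random disturbance that defeats every policy. Random signs with a logarithmic loss go back to [14] for static problems. Here the loss must be kept from compounding over time. The convergence proof compares Steiner and Minkowski symmetrization, as in [15]; see [16] for convergence of symmetrizations in general.

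Sec. II states the problem. Sec. III proves the results and gives the algorithm. Secs. IV and V contain examples and conclusions.

### A. Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|x\|_P^2=x^\top Px$, and $X^+$ for the pseudoinverse. All random variables take finitely many values, and $\|\xi\|_\sigma=(\mathbb E\|\xi\|^\sigma)^{1/\sigma}$. The symbols $\epsilon_i$ denote independent uniform signs.

## II. Problem statement

For $k=0,\dots,N-1$ and channels $j=1,\dots,n_c$, consider

$$
\begin{aligned}
x_{k+1}&=z_k+\textstyle\sum_jB_k^jp_k^j, & z_k&=A_kx_k+B_{u,k}u_k,\\
\|p_k^j\|&\le\gamma\|q_k^j\|, & q_k^j&=C_k^jx_k+D_k^ju_k .
\end{aligned}\tag{1}
$$

The vectors $p_k^j$ and $q_k^j$ have arbitrary dimensions. We call $\gamma$ the *uncertainty level*, and we design for $\gamma=1$. Any QI whose admissible set is always nonempty and bounded can be put in this form (Appendix A). Constant terms are included through a state coordinate equal to one.

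Let $\zeta_k=(x_k,u_k)$ and $J=[I\;\;0]$, so that $x_k=J\zeta_k$. The *system matrix* $G_k$ is defined by

$$G_k\zeta_k=(z_k,q_k^1,\dots,q_k^{n_c}).$$

**Assumption II.1 (Matching).** For every $k\ge1$ and every $j$, there is a matrix $E_k^j$ such that

$$B_k^j=B_{u,k}E_k^j,\qquad D_k^iE_k^j=0\quad(i\ne j),\qquad \|\Theta_k^j\|\le1,$$

where $\Theta_k^j:=D_k^jE_k^j$.

This covers errors in the delivered input whose bounds depend on the state. It also covers execution errors of up to 100% on each actuator. Step $0$ is exempt, so it can model an initial dispersion.

A *policy* chooses $u_k$ as any function of $x_0,\dots,x_k$ and of the past uncertain inputs. It is *affine* if these functions are affine. A *plan* $\bar\zeta=(\bar\zeta_0,\dots,\bar\zeta_{N-1})$ is a trajectory of (1) with $p=0$. Let $\mathcal W$ be a convex set of plans, $\mathcal L$ a convex cost, and $\mathcal K$ a terminal zone.

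> **Problem 1 (Robust feedback planning).** Minimize $\mathcal L(\bar\zeta)$ over $\bar\zeta\in\mathcal W$ and over policies. Starting at $\bar x_0$, the policy must apply $\bar u_k$ while all past uncertain inputs are zero. It must give $x_N\in\mathcal K$ for every realization at level $\gamma$.

Define the *capture regions* $\mathcal S_k$ backward from $\mathcal S_N=\mathcal K$, as in [2]:

$$\mathcal Z_k=\{\zeta:\text{every admissible successor of }\zeta\text{ lies in }\mathcal S_{k+1}\},\qquad \mathcal S_k=J\mathcal Z_k. \tag{2}$$

By backward induction, $\mathcal S_k$ is the set of states from which some policy guarantees $x_N\in\mathcal K$.

A plan is feasible if and only if $\bar\zeta_k\in\mathcal Z_k$ for all $k$. This is necessary because the first nonzero uncertainty can occur at any step. It is sufficient because one can follow the plan until the state leaves it, and then use (2).

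**Remark II.1.** Past states and delivered inputs $u_k+\sum_jE_k^jp_k^j$ can be stored in the state without violating Assumption II.1. An ellipsoidal zone can therefore represent one convex quadratic constraint on the whole realized trajectory, such as a bound on a worst-case linear-quadratic cost.

## III. Convex approach via Dual Rounding

In Secs. III-A and III-B, the zone is $\mathcal K=\{x:\|Fx\|\le\beta\}$, where $F$ is any matrix and $\beta>0$.

### A. Reduction of the planning problem to a semidefinite program

A *funnel of size $\tau$ from $(k,\zeta)$* consists of symmetric matrices $Z_k,\dots,Z_{N-1},Y_N$ and scalars $\mu_l^j$. With $Y_l:=JZ_lJ^\top$, they must satisfy, for $k\le l<N$,

$$Z_k\succeq\zeta\zeta^\top,\qquad Z_l\succeq0,\qquad FY_NF^\top\preceq\tau I, \tag{3}$$

$$G_lZ_lG_l^\top\preceq\operatorname{diag}\Big(Y_{l+1}-\sum_j\mu_l^jB_l^jB_l^{j\top},\ \mu_l^1I,\dots,\mu_l^{n_c}I\Big). \tag{4}$$

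After a Schur complement, these are linear matrix inequalities (LMIs) in all variables, including $\zeta$. They are a time-varying form of the conditions in [3]. Let $\tau_k(\zeta)$ be the infimum of the sizes of such funnels.

**Lemma III.1.** Suppose that $Z_l\succeq0$ and (4) holds.

1. If $\zeta_l\zeta_l^\top\preceq Z_l$, then $x_{l+1}x_{l+1}^\top\preceq Y_{l+1}$ at level $1$.
2. If $x_lx_l^\top\preceq Y_l$, then $\zeta_l:=Z_lJ^\top Y_l^+x_l$ satisfies $J\zeta_l=x_l$ and $\zeta_l\zeta_l^\top\preceq Z_l$.

Hence a funnel of size $\tau$ gives a linear feedback for steps $l>k$ with $\|Fx_N\|^2\le\tau$ at level $1$.

*Proof.* Inequality (4) forces $\mu_l^j\ge0$. Write $p_l^j=\Delta^jq_l^j$ with $\|\Delta^j\|\le1$. Given $y$, let $r^j=\Delta^{j\top}B_l^{j\top}y$ and $\xi=(y,r^1,\dots,r^{n_c})$. Then

$$(y^\top x_{l+1})^2=(\xi^\top G_l\zeta_l)^2\le y^\top Y_{l+1}y-\sum_j\mu_l^j\big(\|B_l^{j\top}y\|^2-\|r^j\|^2\big)\le y^\top Y_{l+1}y .$$

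For the second claim, $x_l$ lies in the range of $Y_l$, so $J\zeta_l=x_l$. Moreover, $\zeta_l\zeta_l^\top\preceq Z_lJ^\top Y_l^+JZ_l\preceq Z_l$. ∎

> **Problem 2 (Funnel program).** Minimize $\mathcal L(\bar\zeta)$ over $\bar\zeta\in\mathcal W$, subject to the existence of a funnel of size $\beta^2$ from $(k,\bar\zeta_k)$ for every $k$.

Problem 2 has $O(N^2)$ LMIs, whose sizes do not depend on $N$. To bound its conservatism, we first put the dual solution in a convenient form. For a matrix $W$ of the size of (4), let $W^0,W^1,\dots,W^{n_c}$ be its diagonal blocks.

**Lemma III.2.** Let $\tau=\tau_k(\zeta)>0$. There are positive semidefinite matrices $W_l$ and $X_{l+1}$ ($k\le l<N$), a vector $\xi_k$ and matrices $T_l$ such that:

1. $W_k=\xi_k\xi_k^\top$ and $\xi_k^\top G_k\zeta=\sqrt\tau$.
2. For $l>k$, $W_l=T_lX_lT_l^\top$, and $G_l^\top T_ly=J^\top y$ for all $y\in\operatorname{range}X_l$.
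3. $X_{l+1}\succeq W_l^0$ and $\operatorname{tr}W_l^j\le\operatorname{tr}(B_l^{j\top}X_{l+1}B_l^j)$.
4. $X_N=F^\top\Omega F$ for some $\Omega\succeq0$ of trace one.

*Proof.* The program defining $\tau_k(\zeta)$ is strictly feasible: choose $Z_k,\mu_k,Z_{k+1},\dots,Y_N,\tau$ successively large. Its dual optimum is therefore attained with no gap.

Let $\Lambda_l\succeq0$ be the multiplier of (4), and let $\Omega\succeq0$ be that of the terminal inequality. Put $X_{l+1}=\Lambda_l^0$. The variables $\tau$ and $Y_N$ give item 4. The variables $\mu_l^j$, $Z_l$ for $l>k$, and $Z_k$ give, respectively,

$$\operatorname{tr}\Lambda_l^j=\operatorname{tr}(B_l^{j\top}X_{l+1}B_l^j),\qquad G_l^\top\Lambda_lG_l\succeq J^\top X_lJ,\qquad \tau=\zeta^\top G_k^\top\Lambda_kG_k\zeta .$$

Set $\xi_k=\Lambda_kG_k\zeta/\sqrt\tau$ and $W_k=\xi_k\xi_k^\top$. Item 1 holds, and $W_k\preceq\Lambda_k$ by Cauchy–Schwarz.

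Douglas' lemma [17] states that $PP^\top\preceq QQ^\top$ implies $P=QU$ with $\|U\|\le1$. For $l>k$, it gives $J^\top X_l^{1/2}=G_l^\top\Lambda_l^{1/2}U_l$. Set $T_l=\Lambda_l^{1/2}U_l(X_l^{1/2})^+$ and $W_l=T_lX_lT_l^\top$. Item 2 holds, and $W_l\preceq\Lambda_l$. Item 3 follows by taking diagonal blocks. ∎

The dual solution describes a costate through second moments, whereas the QIs hold pointwise. We bridge this gap with two classical inequalities. For $\sigma\ge2$, and random vectors $a,b$ independent of $\epsilon_1$,

$$\|a+\epsilon_1b\|_\sigma^2\le\|a\|_\sigma^2+(\sigma-1)\|b\|_\sigma^2. \tag{5}$$

For constant scalars, this is Bonami's two-point inequality [18]. For constant vectors of given norms, the left side is largest when they are collinear. The random case follows from the triangle inequality in $L^{\sigma/2}$.

For constant vectors $v_i$, the Khintchine–Kahane inequality with its best constant [19] gives

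$$\mathbb E\Big\|v_0+\sum_{i\ge1}\epsilon_iv_i\Big\|\ge\Big(\frac12\sum_{i\ge0}\|v_i\|^2\Big)^{1/2}. \tag{6}$$

For a fixed $\sigma\ge2$, write $y\lhd X$ if

$$\|My\|_\sigma^2\le\operatorname{tr}(MXM^\top)\quad\text{for every matrix }M.$$

This implies $y\in\operatorname{range}X$, and $Ty\lhd TXT^\top$ for every $T$.

**Lemma III.3.** Let either

- (a) $\sigma=2$ and $\kappa=\sqrt{n_c}$, or
- (b) $\sigma\ge2$ and $\kappa=n_c^{1/\sigma}\sqrt{2(\sigma-1)}$.

Let $(\bar y,r^1,\dots,r^{n_c})$ be random with $\bar y\lhd X$, and let $H\succeq0$. Define

$$a^j=B^{j\top}\bar y,\qquad \alpha_j=\max\{\|r^j\|^2-\|a^j\|^2,0\}^{1/2},\qquad h_j=\operatorname{tr}(B^{j\top}HB^j).$$

Suppose that $\|\alpha_j\|_\sigma^2\le h_j$ for all $j$. Then further random draws produce $y\lhd X+H$ with

$$\mathbb E'y=\bar y,\qquad \kappa\,\mathbb E'\|B^{j\top}y\|\ge\|r^j\|\quad\text{for all }j. \tag{7}$$

Here $\mathbb E'$ averages over the new draws only.

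*Proof.* Write $H=\sum_ig_ig_i^\top$. Note that $h_j=0$ forces $\alpha_j=0$.

(a) If $\alpha_j=0$, set $\eta^j=0$. Otherwise, draw $i$ with probability $\|B^{j\top}g_i\|^2/h_j$. The equation

$$\|a^j+tB^{j\top}g_i\|=\|r^j\|$$

has roots $t_-<0<t_+$. Draw $t$ from these roots with mean zero, and set $\eta^j=tg_i$. The variance of $t$ is $-t_-t_+=\alpha_j^2/\|B^{j\top}g_i\|^2$. Hence

$$\mathbb E'\eta^j\eta^{j\top}\preceq\frac{\alpha_j^2}{h_j}H,\qquad \mathbb E'\|B^{j\top}\eta^j\|^2=\alpha_j^2 .$$

Make these draws independently over $j$, and put $y=\bar y+n_c^{-1/2}\sum_j\eta^j$. The increment has conditional mean zero and second-moment matrix at most $H$. Since $\sigma=2$, this gives $y\lhd X+H$.

If $\alpha_j=0$, Jensen's inequality gives (7). Otherwise, $w=a^j+B^{j\top}\eta^j$ has norm $\|r^j\|$, and

$$\|r^j\|\,\mathbb E'\|B^{j\top}y\|\ge\mathbb E'\,w^\top B^{j\top}y=\|a^j\|^2+\frac{\alpha_j^2}{\sqrt{n_c}}\ge\frac{\|r^j\|^2}{\sqrt{n_c}} .$$

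(b) Let $s=\max_j\alpha_j/\sqrt{h_j}$, with $0/0=0$. Bounding the maximum of $\sigma$-th powers by their sum gives $\|s\|_\sigma\le n_c^{1/\sigma}$. Put

$$y=\bar y+\frac{\sqrt2\,s}{\kappa}\sum_i\epsilon_ig_i .$$

Repeated use of (5) gives

$$\|My\|_\sigma^2\le\|M\bar y\|_\sigma^2+\frac{2(\sigma-1)\|s\|_\sigma^2}{\kappa^2}\sum_i\|Mg_i\|^2\le\operatorname{tr}\big(M(X+H)M^\top\big).$$

Since $\kappa^2\ge2$, inequality (6) gives

$$\kappa^2\big(\mathbb E'\|B^{j\top}y\|\big)^2\ge\frac{\kappa^2}{2}\|a^j\|^2+s^2h_j\ge\|a^j\|^2+\alpha_j^2\ge\|r^j\|^2. \qquad ∎$$

The bound $y\lhd X+H$ carries no extra constant. This is why the loss does not compound when the lemma is iterated. Define

$$\kappa(1)=1,\qquad \kappa(n_c)=\min\big\{\sqrt{n_c},\,2\sqrt{e\ln n_c}\big\}\quad(n_c\ge2).$$

**Theorem III.4.** Let Assumption II.1 hold. For every policy that starts from $\zeta_k=\zeta$, some realization at level $\kappa(n_c)$ has

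$$\|Fx_N\|^2\ge\tau_k(\zeta).$$

Consequently, for the zone $\{\|Fx\|\le\beta\}$:

1. Every plan feasible for Problem 2 is feasible for Problem 1 at level $1$.
2. Every plan feasible for Problem 1 at level $\kappa(n_c)$ is feasible for Problem 2 with any radius $\beta'>\beta$.

In particular, for $n_c=1$, $\tau_k(\zeta)$ is exactly the min-max value of $\|Fx_N\|^2$ over all policies.

*Proof.* We may assume $\tau=\tau_k(\zeta)>0$. Use case (a) of Lemma III.3 or, if $n_c\ge2$, case (b) with $\sigma=1+2\ln n_c$. In the latter case $\kappa^2\le4e\ln n_c$. The better choice has $\kappa\le\kappa(n_c)$.

*Step 1: the costate.* Take the data of Lemma III.2. We construct random vectors

$$\xi_l=(\bar y_l,r_l^1,\dots,r_l^{n_c})\lhd W_l,\qquad y_{l+1}\lhd X_{l+1}.$$

Start from the constant $\xi_k$, and put $\xi_l=T_ly_l$ for $l>k$. Obtain $y_{l+1}$ from $\xi_l$ by Lemma III.3, with $X=W_l^0$ and $H=X_{l+1}-W_l^0$.

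We must check the hypothesis of that lemma. By item 3 of Lemma III.2,

$$h_j\ge\operatorname{tr}W_l^j-\operatorname{tr}(B_l^{j\top}W_l^0B_l^j). \tag{8}$$

For $l=k$, the right side equals $\|r_k^j\|^2-\|a^j\|^2$. Since $h_j\ge0$, the hypothesis holds.

For $l>k$, item 2 shows that every $(\bar y,r)\in\operatorname{range}W_l$ satisfies

$$B_{u,l}^\top\bar y+\sum_iD_l^{i\top}r^i=0 .$$

Multiplying by $E_l^{j\top}$ and using Assumption II.1 gives $B_l^{j\top}\bar y=-\Theta_l^{j\top}r^j$ on that range. Hence

$$\alpha_j=\big\|(I-\Theta_l^j\Theta_l^{j\top})^{1/2}r_l^j\big\|,$$

which is the norm of a linear image of $\xi_l$. From $\xi_l\lhd W_l$ and (8),

$$\|\alpha_j\|_\sigma^2\le\operatorname{tr}W_l^j-\operatorname{tr}(\Theta_l^{j\top}W_l^j\Theta_l^j)=\operatorname{tr}W_l^j-\operatorname{tr}(B_l^{j\top}W_l^0B_l^j)\le h_j .$$

*Step 2: the uncertainty.* At step $l$, make the new draws after the policy has chosen $u_l$. Set

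$$p_l^j=\kappa\|q_l^j\|\,\frac{B_l^{j\top}y_{l+1}}{\|B_l^{j\top}y_{l+1}\|},$$

with $p_l^j=0$ if the denominator vanishes. This input is admissible at level $\kappa$. By (7),

$$\mathbb E'\,y_{l+1}^\top x_{l+1}\ge\bar y_l^\top z_l+\sum_j\|r_l^j\|\|q_l^j\|\ge\xi_l^\top G_l\zeta_l .$$

The last term equals $\sqrt\tau$ for $l=k$. For $l>k$, it equals $y_l^\top x_l$ whatever $u_l$ is. Therefore $\mathbb E\,y_N^\top x_N\ge\sqrt\tau$.

*Step 3: the terminal state.* Since $y_N\lhd F^\top\Omega F$, we have $y_N=F^\top v$ with $v=(F^+)^\top y_N$. Moreover,

$$\|v\|_\sigma^2\le\operatorname{tr}(FF^+\Omega FF^+)\le1 .$$

Thus $\sqrt\tau\le\mathbb E\,v^\top Fx_N\le\max\|Fx_N\|$, where the maximum is over the realizations just constructed.

Claim 1 follows from Lemma III.1. For claim 2, a feasible plan has $\tau_k(\bar\zeta_k)\le\beta^2<\beta'^2$ for every $k$. ∎

The theorem also gives a converse to quadratic stabilization.

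**Corollary III.5.** Let (1) be time-invariant and satisfy Assumption II.1. Suppose that, from each $x_0$, some policy gives $x_k\to0$ uniformly over realizations at level $\kappa(n_c)$. Then a constant linear gain stabilizes (1) at level $1$, with a quadratic Lyapunov function. For $n_c=1$, the two properties are equivalent.

*Proof.* Let $n$ be the state dimension and take $F=I$. For large $N$, Theorem III.4 gives a funnel of size $1/(2n)$ from each standard basis vector, paired with its first control.

Sum (4) over these $n$ funnels and over all steps. Let $Z$ be the sum of the $Z_l$, and let $Y=JZJ^\top$. The initial matrices $Y_0$ sum to at least $I$, and the terminal ones sum to at most $I/2$. Hence $Y\succeq I$, and $Z$ satisfies (4) with $Y-I/2$ in place of $Y_{l+1}$.

By Lemma III.1, the law $\zeta=ZJ^\top Y^{-1}x$ maps $\{x:x^\top Y^{-1}x\le1\}$ into a strictly smaller multiple of itself. ∎

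### B. Exact program for one channel

Let $n_c=1$ and $\gamma=1$, and drop the channel index. Starting from $P_N=F^\top F$, define $\lambda_k=\|B_k^\top P_{k+1}B_k\|$ and

$$x^\top P_kx=\min_u\ \|z-B_k\Theta_k^\top q\|_{P_{k+1}}^2+\lambda_k\big(\|q\|^2-\|\Theta_k^\top q\|^2\big), \tag{9}$$

where $(z,q)=G_k(x,u)$ and $k\ge1$. This is a least-squares problem, so it has a linear minimizer $u=K_kx$. For $D_k=0$, it is the min-max law of [8].

> **Problem 3 (Exact program).** With $F_k=P_k^{1/2}$, minimize $\mathcal L(\bar\zeta)$ over $\bar\zeta\in\mathcal W$ and scalars $t_k,\mu_k$, subject to
> $$\|\bar q_k\|\le t_k,\qquad \begin{bmatrix}\beta-\mu_k&0&(F_{k+1}\bar z_k)^\top\\0&\mu_kI&t_k(F_{k+1}B_k)^\top\\F_{k+1}\bar z_k&t_kF_{k+1}B_k&\beta I\end{bmatrix}\succeq0,\qquad 0\le k<N.$$

**Theorem III.6.** Let $n_c=1$, and let Assumption II.1 hold with $\|\Theta_k\|<1$. At level $1$,

$$\mathcal S_k=\{x:x^\top P_kx\le\beta^2\}\qquad(k\ge1),$$

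and the gains $K_l$, $l\ge k$, steer all of $\mathcal S_k$ into $\mathcal K$. Problems 1 and 3 have the same feasible plans.

*Proof.* Drop the time index, and write $P=P_{k+1}$ and $\hat x=z-B\Theta^\top q$. We show that (9) equals

$$\min_u\ \max_{\|p\|\le\|q\|}\|z+Bp\|_P^2 .$$

Fix $u$, and let $v$ be a unit top eigenvector of $B^\top PB$. The line $p=-\Theta^\top q+tv$ meets the sphere $\|p\|=\|q\|$ at $t_-\le0\le t_+$. These roots satisfy $-t_-t_+=\|q\|^2-\|\Theta^\top q\|^2$. Weight them so that $t$ has mean zero. The mean of $\|z+Bp\|_P^2$ is then the objective of (9). This proves the lower bound.

Now let $u$ minimize (9). Stationarity along the columns of $E$ gives

$$(I-\Theta^\top\Theta)(B^\top P\hat x+\lambda\Theta^\top q)=0,$$

so $B^\top P\hat x=-\lambda\Theta^\top q$. For every $p$,

$$
\begin{aligned}
\|z+Bp\|_P^2&\le\|\hat x\|_P^2-2\lambda q^\top\Theta(p+\Theta^\top q)+\lambda\|p+\Theta^\top q\|^2\\
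&=\|\hat x\|_P^2+\lambda\big(\|p\|^2-\|\Theta^\top q\|^2\big).
\end{aligned}
$$

This proves the upper bound. The formula for $\mathcal S_k$ follows by induction.

By a Schur complement and the S-lemma for one constraint [20], the LMI in Problem 3 is feasible exactly when $\|F_{k+1}(\bar z_k+t_kB_kw)\|\le\beta$ for all $\|w\|\le1$. Thus the constraints say precisely that $\bar\zeta_k\in\mathcal Z_k$. ∎

### C. Rank-2 multipliers and arbitrary convex zones

Now let $\mathcal K\subset\mathbb R^n$ be any compact convex set with nonempty interior. Consider one input and one scalar channel:

$$x_{k+1}=A_kx_k+b_k(u_k+p_k),\qquad |p_k|\le|q_k|,\qquad q_k=c_k^\top x_k+d_ku_k. \tag{10}$$

Throughout this subsection, $b_k\ne0$, $|d_k|\le1$, and $G_k=\begin{bmatrix}A_k&b_k\\c_k^\top&d_k\end{bmatrix}$ is invertible. Recursion (2) reads

$$\mathcal S_k=JG_k^{-1}\{(z,q):z\pm b_kq\in\mathcal S_{k+1}\},$$

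so every $\mathcal S_k$ is compact and convex.

Fix a linear hyperplane $\mathcal H$ not containing $b_k$. Write the chords of $\mathcal S_{k+1}$ parallel to $b_k$ as

$$\{w+sb_k:|s-m(w)|\le\ell(w)\},$$

where $w$ ranges over the projection of $\mathcal S_{k+1}$ onto $\mathcal H$ along $b_k$.

**Lemma III.7.** There is a linear map $T$ with $|\det T|=1/|\det G_k|$ such that

$$\mathcal S_k=T\{w+tb_k:|t+d_km(w)|\le\ell(w)\}.$$

*Proof.* Drop the time index and write $JG^{-1}=[\Pi\;\;g]$. Since $G^{-1}(b,d)=(0,1)$, we have $\Pi b=-dg$. The pair $(z,q)=(w+sb,q)$ therefore corresponds to the state

$$x=\Pi w+(q-ds)g .$$

The pair is admissible if and only if $|s-m(w)|+|q|\le\ell(w)$. As $|d|\le1$, the values of $q-ds$ fill the interval with center $-dm(w)$ and radius $\ell(w)$. This proves the formula with $T(w+tb)=\Pi w+tg$.

Let $w_1,\dots,w_{n-1}$ be a basis of $\mathcal H$. The map $G^{-1}$ sends $(w_i,0)$, $(0,1)$ and $(b,d)$ to $(\Pi w_i,*)$, $(g,*)$ and $(0,1)$. Taking determinants gives $|\det T|=|\det G^{-1}|$. ∎

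Up to a linear map, one step keeps the length of every chord and multiplies its midpoint by $-d_k$. For $d_k=0$, this is Steiner symmetrization.

Let $\mathcal J$ be the ellipsoid of largest volume inside $\mathcal K$, and let $\Gamma=\prod_k|\det G_k|$.

**Theorem III.8.** Under the standing assumptions on (10),

$$\operatorname{vol}\mathcal S_0=\operatorname{vol}\mathcal K/\Gamma .$$

The largest ellipsoid of initial states that one affine policy robustly steers into $\mathcal K$ has volume $\operatorname{vol}\mathcal J/\Gamma$.

*Proof.* The first claim follows from Lemma III.7 and Fubini's theorem.

If $\mathcal S_{k+1}$ is an ellipsoid, choose $\mathcal H$ conjugate to $b_k$, so that $m$ is constant. Then $\mathcal S_k$ is an ellipsoid. Taking $s=m$ in the proof above makes $u_k$ affine in $x_k$. Applied to the zone $\mathcal J$, this attains the stated volume.

Conversely, fix an affine policy and let $p_k=\delta_kq_k$ with fixed signs $\delta_k$. Suppose that the earlier signs make the affine map $x_0\mapsto x_k$ invertible. Then $u_k=Kx_k+\text{const}$ for some row $K$. Put $A_K=A_k+b_kK$ and $c_K^\top=c_k^\top+d_kK$. The map $x_k\mapsto x_{k+1}$ has determinant

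$$\psi(\delta_k)=\det A_K+\delta_k\,c_K^\top\operatorname{adj}(A_K)b_k .$$

On the other hand,

$$\det G_k=d_k\det A_K-c_K^\top\operatorname{adj}(A_K)b_k=\tfrac{1+d_k}2\psi(-1)-\tfrac{1-d_k}2\psi(1).$$

So one sign gives $|\psi(\delta_k)|\ge|\det G_k|$. By induction, some sign sequence makes $x_0\mapsto x_N$ multiply volumes by at least $\Gamma$. The image of the initial ellipsoid is an ellipsoid in $\mathcal K$, and its volume is at most $\operatorname{vol}\mathcal J$. ∎

We next find the shape of the capture region for a time-invariant plant. Let $\rho=|\det G|^{1/n}$ and

$$\nu(s)=\sum_{i=0}^n\nu_is^i:=\frac1{\det G}\det\begin{bmatrix}A-\rho sI&b\\c^\top&d\end{bmatrix}.$$

**Assumption III.1.** The plant (10) is time-invariant, $n\ge2$, and $(A,b)$ is controllable. The polynomial $\nu$ has no zero with $|s|\le1$. The number

$$\omega:=\frac{\nu_{n-1}-\nu_1\nu_n}{1-\nu_n^2}$$

is not the cosine of a rational multiple of $\pi$.

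Since $\nu_0=1$, the zero condition implies $|\nu_n|<1$. The condition holds whenever $(c,d)$ is scaled down enough. If $c=0$ and the spectrum of $A$ lies on the unit circle, it holds for all $0<|d|<1$. The angle condition excludes only countably many values of $\omega$.

**Lemma III.9.** Under Assumption III.1, in suitable coordinates there are orthogonal matrices $M_\pm$ and weights $\pi_\pm>0$ with sum one, depending only on the plant, such that

$$\rho\,\mathcal S_k\subseteq\pi_+M_+^{-1}\mathcal S_{k+1}+\pi_-M_-^{-1}\mathcal S_{k+1}. \tag{11}$$

Moreover, $M_-M_+^{-1}$ is the reflection with normal $b$. The vectors $b,M_+b,\dots,M_+^{n-1}b$ form a basis, and the angle between consecutive ones has cosine $\omega$.

*Proof.* Dividing $(A,b)$ by $\rho$ multiplies the predecessor of any set by $\rho$ and preserves $\nu$. We may thus assume $\rho=1$.

Changes of coordinates, linear feedback and a change of sign of $q$ also preserve $\nu$. By controllability, they reduce the plant to

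$$(x^0,\dots,x^{n-1})\mapsto(x^1,\dots,x^{n-1},u+p),\qquad q=\sum_{i<n}\nu_ix^i+du,\qquad d=\nu_n,$$

where superscripts index coordinates. Define

$$\nu^*(s)=s^n\nu(1/s),\qquad \chi_\pm=\frac{\nu^*\mp\nu}{1\mp d},\qquad \pi_\pm=\frac{1\mp d}2 .$$

The polynomials $\chi_\pm$ are monic, and $\chi_\pm(0)=\mp1$. Let

$$M_\pm x=\Big(x^1,\dots,x^{n-1},-\sum_{i<n}\chi_{\pm,i}x^i\Big).$$

Then $M_\pm^{-1}b=\pm e_0$, where $e_0$ is the first coordinate vector.

For any $(x,u)$, let $x_\pm$ be the successors with $p=\pm q$. Substitution gives

$$(1\mp d)(x_\pm-M_\pm x)=\Big[(1-d^2)u+\sum_{i<n}(\nu_i^*-d\nu_i)x^i\Big]b .$$

The right side is the same for both signs. Hence $\pi_+M_+^{-1}x_++\pi_-M_-^{-1}x_-=x$, which proves (11).

For orthogonality, use the Bernstein–Szegő inner product [21] on real polynomials:

$$\langle f,g\rangle=\frac1{2\pi}\int_0^{2\pi}\frac{f(e^{\mathrm i\theta})\overline{g(e^{\mathrm i\theta})}}{|\nu(e^{\mathrm i\theta})|^2}\,\mathrm d\theta .$$

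For $\deg f\le n$, the mean value property gives $\langle f,\nu\rangle=f_0$ and $\langle f,\nu^*\rangle=f_n$. On coefficient vectors of polynomials of degree less than $n$, the matrix $M_\pm^\top$ acts as $f\mapsto sf-f_{n-1}\chi_\pm$. We have

$$\langle sf,sf\rangle=\langle f,f\rangle,\qquad\langle sf,\chi_\pm\rangle=\frac{f_{n-1}}{1\mp d},\qquad\langle\chi_\pm,\chi_\pm\rangle=\frac2{1\mp d}.$$

So both maps are isometries. Choose coordinates in which $M_\pm$ are orthogonal.

The matrix $M_-M_+^{-1}$ is orthogonal, sends $b$ to $-b$, and differs from $I$ by a matrix with range $\mathbb Rb$. It is therefore the reflection with normal $b$. Taking traces,

$$\frac{b^\top M_+b}{\|b\|^2}=\frac{\operatorname{tr}M_+-\operatorname{tr}M_-}2=\frac{\chi_{-,n-1}-\chi_{+,n-1}}2=\omega .$$

The basis property follows from the companion form. ∎

**Theorem III.10.** Under Assumption III.1, there is a centered ellipsoid $\mathcal E$ of volume one, depending only on the plant, such that

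$$\rho^N\mathcal S_0\longrightarrow(\operatorname{vol}\mathcal K)^{1/n}\,\mathcal E\qquad(N\to\infty)$$

in the Hausdorff metric, for every compact convex $\mathcal K$ with nonempty interior. The ratio between the largest ellipsoid volumes captured by an arbitrary policy and by an affine policy tends to $\operatorname{vol}\mathcal K/\operatorname{vol}\mathcal J$.

*Proof.* Use the coordinates of Lemma III.9. The set $\mathcal K_t=\rho^t\mathcal S_{N-t}$ does not depend on $N$. Let $\varphi_t$ be its support function on the unit sphere. By (11),

$$\varphi_{t+1}\le\mathsf P\varphi_t,\qquad \mathsf P\varphi:=\pi_+\,\varphi\circ M_++\pi_-\,\varphi\circ M_- .$$

Thus $\max\varphi_t$ is nonincreasing. The sets $\mathcal K_t$ are uniformly bounded, and the functions $\varphi_t$ are uniformly Lipschitz. Their spherical means $w_t\ge0$ are nonincreasing, with some limit $w$.

Appendix B shows that $\mathsf P^t\varphi$ converges uniformly to the mean of $\varphi$, for every continuous $\varphi$. Since $\varphi_{s+t}\le\mathsf P^t\varphi_s$, we get

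$$\limsup_t\max\varphi_t\le w_s\quad\text{for all }s.$$

Every uniform limit point of $(\varphi_t)$ is therefore at most $w$ and has mean $w$, so it equals $w$. By the Arzelà–Ascoli theorem, $\mathcal K_t$ converges to the ball of radius $w$.

Theorem III.8 gives $\operatorname{vol}\mathcal K_t=\operatorname{vol}\mathcal K$, which fixes the volume of the limit. The largest ellipsoid in $\mathcal K_t$ then has volume tending to $\operatorname{vol}\mathcal K$. The second part of Theorem III.8 gives the ratio. ∎

**Remark III.11.** Let $\mathcal K$ be a polytope containing the origin, let $\mathcal E'$ be the limit above, and fix $\varepsilon\in(0,1)$. There is $t_0$, independent of $N$, such that

$$(1-\varepsilon)\mathcal E'\subseteq\mathcal K_t\subseteq(1+\varepsilon)\mathcal E'\qquad(t\ge t_0).$$

Using the inner ellipsoid turns each corresponding condition $\bar z_k\pm b\bar q_k\in\mathcal S_{k+1}$ into two second-order cone constraints. The resulting program is safe, and it admits every plan feasible for $\frac{1-\varepsilon}{1+\varepsilon}\mathcal K$. Only the last $t_0$ steps need exact polytopes. We give no bound on $t_0$.

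### D. Complete algorithm

**Algorithm 1** (ellipsoidal zone).

1. Put the QIs in the form (1), and check Assumption II.1.
2. If $n_c=1$ and $\|\Theta_k\|<1$, run (9) and solve Problem 3. Otherwise, solve Problem 2.
3. Follow the plan while the state agrees with it.
4. If the first deviation is $x_{k+1}\ne\bar x_{k+1}$, continue with the gains of (9), or with those of the funnel from $(k,\bar\zeta_k)$.

## IV. Examples

### A. The order $\sqrt{\ln n_c}$ is sharp

This example iterates the classical fact that a quotient map from $\ell_1$ onto $\ell_\infty^n$ has no linear right inverse of small norm.

Let $V\in\mathbb R^{n\times2^n}$ have all sign vectors as its columns $V_s$. The control is $u=(u',u'')$, and we set

$$w=V^+x+(I-V^+V)u' .$$

The controller can thus choose any $w$ with $Vw=x$. There are $n_c=n2^n$ scalar channels, and the dynamics are

$$x_{k+1}=u_k''+\sum_{s,i}p_k^{s,i}e_i,\qquad |p_k^{s,i}|\le\gamma|w_{k,s}| .$$

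Assumption II.1 holds with $\Theta=0$.

Every point of the unit cube is a convex combination of its vertices. A nonlinear policy can therefore take $u''=0$ and $\|w\|_1=\|x\|_\infty$. This gives $\|x_N\|_\infty\le\gamma^N\|x_0\|_\infty$.

Against an affine policy with $x_0\ne0$, choose $p_k^{s,i}=\gamma|w_{k,s}|\epsilon_i$. With $a=\gamma\|w_k\|_1$, we have

$$x_{k+1}=u_k''+a\epsilon,\qquad w_{k+1}=w^0+aK\epsilon,$$

for some $w^0$ and some $K$ with $VK=I$. The rows of $K$ satisfy $n=\sum_sK_sV_s\le\sqrt n\sum_s\|K_s\|$. By (6),

$$\mathbb E\|w_{k+1}\|_1\ge\gamma\sqrt{n/2}\,\|w_k\|_1 .$$

Hence some realization has

$$\|x_N\|_\infty\ge\gamma\big(\gamma\sqrt{n/2}\big)^{N-1}\|x_0\|_\infty .$$

Nonlinear feedback keeps the state bounded at level $1$, while all affine policies diverge above level $\sqrt{2/n}$. Funnel policies are linear. So, for these values of $n_c$, Theorem III.4 fails with any factor below

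$$\sqrt{n/2}\ \ge\ \tfrac12\sqrt{\log_2n_c}.$$

### B. Matching cannot be dropped

Let $R$ rotate the plane by an irrational multiple of $\pi$. Take $F=I$ and

$$x_{k+1}=R(x_k+e_1u_k+e_2p_k),\qquad |p_k|\le\gamma|u_k| .$$

Evaluate (4) on the vectors $(Re_1,-1)$ and $(Re_2,0)$, and add. This gives $\operatorname{tr}Y_l\le\operatorname{tr}Y_{l+1}$. Every funnel therefore has size at least $\|x_0\|^2/2$.

At any level $\gamma$, a nonlinear policy can apply $u=0$ until the angle $\theta$ between $x$ and $e_1$ satisfies $\cos\theta\ge3/4$ and $\gamma|\sin\theta|\le1/4$. The waiting time is bounded uniformly in $x$. It then applies $u=-t\|x\|$ with $t=1/(2+2\gamma^2)$. This multiplies $\|x\|^2$ by at most

$$1-t+(1+\gamma^2)t^2=1-t/2 .$$

Thus $x_N\to0$ uniformly at every level. Without matching, no horizon-independent factor exists, even for two states and one scalar channel.

### C. Double integrator with execution error

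Take $A=\begin{bmatrix}1&1\\0&1\end{bmatrix}$, $b=(1,1)$, $c=0$ and $d=1/20$, which models a 5% impulse error. Then $\det G=1/20$ and $\nu(s)=(1-s/\sqrt{20})^2$.

We find $2\omega^2-1=-281/441$. The only rational cosines of rational multiples of $\pi$ are $0,\pm\frac12,\pm1$ [22], so Assumption III.1 holds.

For a box $\mathcal K$ in position and velocity, the capture region has area exactly $20^N\operatorname{vol}\mathcal K$. After rescaling, it tends to an ellipse. Its area is $4/\pi$ times that of the largest ellipse captured by an affine policy. For a box in dimension $n$, the corresponding ratio of radii is asymptotic to $\sqrt{2n/(\pi e)}$.

## V. Conclusion

We have bounded the conservatism of funnel-based planning against all causal policies, for matched uncertainty, exact state measurements and an ellipsoidal zone. There is no loss for one channel of any rank. For $n_c$ channels, the worst-case loss has order $\sqrt{\ln n_c}$ and does not depend on the horizon. For single-input rank-2 plants with an invertible system matrix, we have computed the capture volume of any compact convex zone, and its limiting shape under Assumption III.1. Navigation errors and hard bounds on the feedback corrections remain open.

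## References

[1] F. Spada and B. Açıkmeşe, "Robust planning with quadratically constrained state-dependent uncertainties," arXiv:2609.38803, 2026.

[2] D. P. Bertsekas and I. B. Rhodes, "On the minimax reachability of target sets and target tubes," *Automatica*, vol. 7, 1971.

[3] M. V. Kothare, V. Balakrishnan, and M. Morari, "Robust constrained model predictive control using linear matrix inequalities," *Automatica*, vol. 32, 1996.

[4] T. Reynolds, D. Malyuta, M. Mesbahi, B. Açıkmeşe, and J. M. Carson, "Funnel synthesis for the 6-DOF powered descent guidance problem," *AIAA Scitech Forum*, 2021.

[5] A. Megretski and S. Treil, "Power distribution inequalities in optimization and robustness of uncertain systems," *J. Math. Systems Estim. Control*, vol. 3, 1993.

[6] M. A. Rotea and P. P. Khargonekar, "Stabilization of uncertain systems with norm bounded uncertainty: a control Lyapunov function approach," *SIAM J. Control Optim.*, vol. 27, 1989.

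[7] F. Blanchini and A. Megretski, "Robust state feedback control of LTV systems: nonlinear is better than linear," *IEEE Trans. Autom. Control*, vol. 44, 1999.

[8] M. Corless and J. Manela, "Control of uncertain discrete-time systems," *American Control Conference*, 1986.

[9] N. Elia and S. K. Mitter, "Stabilization of linear systems with limited information," *IEEE Trans. Autom. Control*, vol. 46, 2001.

[10] M. Fu and L. Xie, "The sector bound approach to quantized feedback control," *IEEE Trans. Autom. Control*, vol. 50, 2005.

[11] G. Ranade and A. Sahai, "Control capacity," *IEEE Trans. Inf. Theory*, vol. 65, 2019.

[12] D. Bertsimas, D. A. Iancu, and P. A. Parrilo, "Optimality of affine policies in multistage robust optimization," *Math. Oper. Res.*, vol. 35, 2010.

[13] D. Mannini and J. B. Rawlings, "Disturbance attenuation regulator II: stage bound finite horizon solution," arXiv:2601.10869, 2026.

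[14] A. Nemirovski, C. Roos, and T. Terlaky, "On maximization of quadratic form over intersection of ellipsoids with common center," *Math. Program.*, vol. 86, 1999.

[15] B. Klartag, "Rate of convergence of geometric symmetrizations," *Geom. Funct. Anal.*, vol. 14, 2004.

[16] G. Bianchi, A. Burchard, P. Gronchi, and A. Volčič, "Convergence in shape of Steiner symmetrizations," *Indiana Univ. Math. J.*, vol. 61, 2012.

[17] R. G. Douglas, "On majorization, factorization, and range inclusion of operators on Hilbert space," *Proc. Amer. Math. Soc.*, vol. 17, 1966.

[18] A. Bonami, "Étude des coefficients de Fourier des fonctions de $L^p(G)$," *Ann. Inst. Fourier*, vol. 20, 1970.

[19] R. Latała and K. Oleszkiewicz, "On the best constant in the Khinchin–Kahane inequality," *Studia Math.*, vol. 109, 1994.

[20] A. Ben-Tal, L. El Ghaoui, and A. Nemirovski, *Robust Optimization*. Princeton University Press, 2009.

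[21] B. Simon, *Orthogonal Polynomials on the Unit Circle*. American Mathematical Society, 2005.

[22] I. Niven, *Irrational Numbers*. Mathematical Association of America, 1956.

[23] Y. Kawada and K. Itô, "On the probability distribution on a compact group. I," *Proc. Phys.-Math. Soc. Japan*, vol. 22, 1940.

## VI. Appendix

### A. Normal form of a multiplier

Consider a channel with

$$(q,p)^\top M(q,p)\ge0,\qquad q=Cx+D_uu+D_pp,$$

where the feedthrough involves only the channel's own input. Substitution gives

$$\zeta^\top Q\zeta+2p^\top S\zeta-p^\top Rp\ge0 .$$

Suppose that the admissible set is nonempty and bounded for every $\zeta$. At $\zeta=0$ it is a bounded cone, so $R\succ0$. Completing the square gives

$$\|R^{1/2}(p-R^{-1}S\zeta)\|^2\le\zeta^\top(Q+S^\top R^{-1}S)\zeta .$$

Nonemptiness makes the matrix on the right positive semidefinite. The variables

$$\tilde p=R^{1/2}(p-R^{-1}S\zeta),\qquad \tilde q=(Q+S^\top R^{-1}S)^{1/2}\zeta$$

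give the form (1) with $\gamma=1$, once the center $R^{-1}S\zeta$ is absorbed into the dynamics. Plans, uncertainty levels and Assumption II.1 all refer to this form.

### B. Convergence of the averaging operator

We follow the standard argument for random walks on compact groups [23]. The operator $\mathsf P$ is a contraction in the uniform norm, and polynomials are dense in the continuous functions on the sphere. It also preserves each finite-dimensional space of mean-zero polynomials of bounded degree. It suffices to show that a complex polynomial $\varphi$ with $\mathsf P\varphi=\lambda\varphi$ and $|\lambda|=1$ is constant on the sphere.

Strict convexity of the $L^2$ norm gives $\varphi\circ M_+=\varphi\circ M_-=\lambda\varphi$. Let $\mathcal R$ be the closed set of unit vectors whose reflections preserve $\varphi$. By Lemma III.9, it contains $b_j=M_+^jb/\|b\|$ for all $j$.

The set $\mathcal R$ is invariant under its own reflections. If two of its vectors meet at an irrational multiple of $\pi$, their reflections generate an irrational rotation. The whole great circle through them then lies in $\mathcal R$.

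We show by induction that $\mathcal R$ contains the unit sphere $\Sigma_j$ of $\operatorname{span}(b_0,\dots,b_j)$. For $j=1$, this follows from Assumption III.1.

Suppose it holds for some $j<n-1$. Since $b_j^\top b_{j+1}=\omega\ne0$, the linear function $a\mapsto a^\top b_{j+1}$ does not vanish identically on $\Sigma_j$. Its level sets in $\Sigma_j$ therefore have measure zero. Hence a dense set of $a\in\Sigma_j$ meets $b_{j+1}$ at an irrational multiple of $\pi$. The corresponding great circles are dense in $\Sigma_{j+1}$, so $\Sigma_{j+1}\subseteq\mathcal R$.

Thus $\varphi$ is invariant under every reflection, and it is constant. ∎
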